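# Approximate $k$-Center Clustering with Additive Dependence on $k$ and $\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a $(1+\varepsilon)$-approximate $k$-center clustering of $n$ points in $\mathbb{R}^d$ can be computed, in any dimension, in
$$O(nd)+(2k)^{O(k/\varepsilon^3)}$$
time, where all hidden constants are absolute. The algorithm is randomized, and it also outputs a core-set whose size is independent of $n$ and $d$. In the core-set algorithm of Bădoiu, Har-Peled and Indyk, and in its later improvements, the input size $nd$ is multiplied by a factor exponential in $k/\varepsilon$.

The result extends to clustering with outliers. We also show that the separation has a price: under the Hitting Set Conjecture, the additive term cannot be $2^{O(1/\varepsilon)}$, even for $k=3$.

## 1 Introduction

The $k$-center problem asks to cover a set $P$ of $n$ points in $\mathbb{R}^d$ by $k$ balls of the smallest possible common radius. It is one of the basic formulations of clustering, and we study it when $d$ is large. Bădoiu, Har-Peled and Indyk [BHI02] found core-sets of dimension-independent size for the minimum enclosing ball. They used them to compute a $(1+\varepsilon)$-approximate $k$-center clustering in $2^{O((k\log k)/\varepsilon^2)}nd$ time. The smaller core-sets of [BC03, KMY03] reduce this to $2^{O((k\log k)/\varepsilon)}nd$, which to our knowledge is still the best bound.

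These algorithms scan the whole input at every node of an exponentially large search tree. For related problems, the exponential term is only *added* to the cost of processing the input. This is known for $k$-means and $k$-median [FMS07, FL11], and for $k$-center in fixed dimension [AP02, Har04] (see [BBC+26] for lower bounds there). In each case, a small summary of the input can stand in for it during the search. For $k$-center in high dimension, no small subset preserves the cost of every solution (see the discussion in [ABB+23]). A random projection to $o(\log n)$ dimensions does not preserve the optimal radius either [JKS24].

We obtain an additive bound nevertheless. Our summary is a partition of $P$ into buckets. It misjudges a small fraction of the points for any given set of centers, and the search inspects few enough points that it can afford these errors. The results are as follows.

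- In Section 2, we recall how the algorithm of [BHI02, BC03] reduces clustering to adaptive queries, each asking for a point far from $k$ given centers. In Section 3, we show that $N$ such queries can be answered in $O(nd)$ time *in total*, once $n\ge N^{c/\varepsilon^2}$ for a suitable constant $c$.

- In Section 4, we compute a $(1+\varepsilon)$-approximate $k$-center clustering, and a core-set, in
$$O(nd)+(2k)^{O(k/\varepsilon^3)}$$
time. The running time also never exceeds $(2k)^{O(k/\varepsilon)}nd$. Thus we match the previous bound for small $n$, and remove its exponential factor entirely for large $n$. For fixed $\varepsilon$, the time is $O(nd)$ for all $k$ up to $\Theta(\log n/\log\log n)$. At the top of this range the previous bound is $n^{1+\Omega(1)}d$, and even the greedy 2-approximation [Gon85] takes $\Theta(ndk)$ time. Unlike those algorithms, ours is Monte Carlo.

  For $k=1$ the time is $O(nd)+(1/\varepsilon)^{O(1/\varepsilon^2)}$, whereas the bounds of [BHI02, BC03, CHW12, ALY16] multiply $n$ by a power of $1/\varepsilon$. With $z$ outliers, and no slack in their number, the time is $O(nd)+(2k(z+1))^{O(k/\varepsilon^3)}$.

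- In Section 5, we show that the exponent of an additive bound must be superlinear in $1/\varepsilon$, unless the Hitting Set Conjecture [AVW16] fails.

Section 6 lists some open problems.

Our algorithms use the real RAM with square roots, the floor function, and uniform and Gaussian random numbers. As in [Har04], the floor function serves only for rounding to a grid and for hashing.

## 2 Core-sets from far-point queries

This section isolates the way in which the known algorithm accesses its input. Throughout, $k\ge1$ and $z\ge0$ are integers, $0<\varepsilon\le1/2$, and $P$ consists of $n>k+z$ distinct points. The ordinary $k$-center problem is the case $z=0$.

**Definition 2.1** For a nonempty set $C\subset\mathbb{R}^d$ of at most $k$ points, let $\mathrm{rad}(P,C)$ be the $(z+1)$-st largest of the distances $\mathrm{dist}(p,C)$, $p\in P$. Let $r_{opt}(P)=\min_C\mathrm{rad}(P,C)$.

A *far-point query* is such a set $C$. A *correct answer* to it consists of $z+1$ points of $P$, each at distance at least $\mathrm{rad}(P,C)/(1+\varepsilon)$ from $C$.

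Note that $r_{opt}(P)>0$, and that $r_{opt}(S)\le r_{opt}(P)$ for $S\subseteq P$.

The next two lemmas are essentially known. The first is the Frank–Wolfe analysis of core-sets [BC03, Cla10]. The second is the search tree of [BHI02], with outliers treated in the spirit of [Din20]. We include the short proofs.

For a sequence of points $q_1,q_2,\dots$, define its *running averages* by $c_1=q_1$ and $c_j=(1-\eta_j)c_{j-1}+\eta_jq_j$, where $\eta_j=2/(j+1)$.

**Lemma 2.2** *Let $q_1,\dots,q_s$ lie in a ball of radius $r$, where $s\ge4/\varepsilon$. If $\|q_j-c_{j-1}\|\ge R$ for $j=2,\dots,s$, then $R\le(1+\varepsilon)r$.*

*Proof:* The point $c_j$ is the mean of a probability distribution on $q_1,\dots,q_j$. Let $V_j$ be the mean squared distance from $c_j$ under this distribution. Then $V_j\le r^2$, $V_1=0$, and
$$V_j=(1-\eta_j)V_{j-1}+\eta_j(1-\eta_j)\|q_j-c_{j-1}\|^2 .$$
Hence $R^2-V_j\le(1-\eta_j)(R^2-V_{j-1})+\eta_j^2R^2$, and induction gives $R^2-V_j\le4R^2/(j+1)$. Thus $r^2\ge(1-\varepsilon)R^2\ge R^2/(1+\varepsilon)^2$. ■

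**Lemma 2.3** *Let $T=k\lceil4/\varepsilon\rceil$ and $N=T(k(z+1))^T$. There is a deterministic procedure that asks at most $N$ far-point queries and spends $O(Nkd)$ further time. If the answers are correct, it returns at most $k$ centers $C$ and a set $S\subseteq P$ of at most $(z+1)N$ points with*
$$\mathrm{rad}(P,C)\le(1+\varepsilon)^2r_{opt}(S).$$
*Each center is an explicit convex combination of points of $S$.*

*Proof:* We build a tree of depth $T$. A node holds $k$ sequences of points, and its centers are the last running averages of its nonempty sequences. At the root all sequences are empty, and we take any $z+1$ points as its answer. At every other internal node we query its centers. The children of a node are obtained by appending one point of its answer to one of its sequences, in all possible ways.

Let $S$ be the union of all answers. Give each queried node a value, namely the least distance from a point of its answer to its centers. Return the centers $C$ of a node of minimum value $R$. Since the answers are correct, $\mathrm{rad}(P,C)\le(1+\varepsilon)R$.

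Fix $k$ balls of radius $r_{opt}(S)$ covering all but at most $z$ points of $S$. Every answer contains a covered point. Descend from the root, always appending such a point to the sequence indexed by a ball that covers it. At depth $T$, some sequence has at least $4/\varepsilon$ points. Lemma 2.2 applied to it gives $R\le(1+\varepsilon)r_{opt}(S)$. ■

## 3 Answering far-point queries

The goal of this section is the following theorem.

**Theorem 3.1** *There is an absolute constant $c$ with the following property. Let $N\ge(2k)^k$, $N>z$, and $n\ge N^{c/\varepsilon^2}$. Consider any deterministic procedure that adaptively asks at most $N$ far-point queries. One can answer all of them in $O(nd)$ total time, including preprocessing, so that with probability at least $9/10$ all answers are correct.*

### 3.1 The algorithm

Put
$$\delta=\varepsilon/1000,\qquad t=\lceil200\,\delta^{-2}\ln N\rceil .$$
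We take $c$ so large that $N$, $k$, $z$, $t$ and every quantity $2^{O(t)}$ below are at most $n^{1/10}$.

We would like to project $P$ randomly to $\mathbb{R}^t$ and group the images by grid cells, as in the nearest-neighbor tables of [IM98, KOR00]. There are three obstacles.

- Projecting a point directly takes $O(dt)$ time, and we can spend only $O(d)$.
- The dimension $t$ does not grow with $n$, so many distances are distorted.
- Later queries depend on earlier answers, and hence possibly on the projection.

We deal with them in four steps.

1. From a random sample, we choose $k$ *anchors* that are close to almost all of $P$.
2. We find a nearby anchor for each point in $O(d)$ expected time.
3. We round the offset of each point from its anchor, in blocks of $t$ coordinates. Few distinct blocks remain, so the projection can be computed by table lookup. Rounding the image gives the bucket of the point.
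4. For a query, a fresh sample gives a distance that few points exceed. The buckets locate the points that exceed it noticeably. We choose the answer so that, with high probability, it does not depend on the buckets at all.

We use the following standard facts.

**(F1)** *Rounding* a vector with given step sizes replaces each coordinate, independently and without bias, by one of the two adjacent multiples of its step. If all steps are at most $s$ and $\tilde x$ is the rounding of $x$, then Hoeffding's inequality gives, for every fixed $y$,
$$\Pr\bigl[\,|\langle\tilde x-x,y\rangle|>\lambda s\|y\|\,\bigr]\le2e^{-2\lambda^2}.$$

**(F2)** In dimension at most $t$, a ball of radius $O(\sqrt t)$ contains $2^{O(t)}$ integer points. This follows by comparing volumes in $\mathbb{R}^t$.

**(F3)** Let $G$ be a $t\times d$ matrix of independent centered Gaussians of variance $1/t$, and let $x$ be fixed. Then $\|Gx\|^2=(1\pm\delta)\|x\|^2$ except with probability $2e^{-\delta^2t/8}$, and $\|Gx\|\le2\|x\|$ except with probability $e^{-t/2}$.

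**(F4)** A dictionary of at most $n$ integer vectors of length $\ell$ supports each operation in $O(\ell)$ expected time. Indeed, hash $w$ to $\lfloor n\cdot\mathrm{frac}\langle\alpha,w\rangle\rfloor$, with $\alpha$ uniform in $[0,1]^\ell$. Two distinct vectors collide with probability at most $2/n$.

### 3.2 The steps in detail

#### 3.2.1 Step 1: Choosing the anchors

Clustering a sample first, and treating the few uncovered points separately, is an idea from [Cla95, Har04].

Take a uniformly random subset $P_0\subseteq P$ of size $\lceil\sqrt n\rceil$. Run the farthest-first traversal [Gon85] on $P_0$ to obtain $a_1,\dots,a_{k+1}$, in $O(kd\sqrt n)$ time. The anchors are $A=\{a_1,\dots,a_k\}$, and we set $\rho=\mathrm{dist}(a_{k+1},A)>0$. The $k+1$ chosen points are pairwise at least $\rho$ apart, and all of $P_0$ is within distance $\rho$ of $A$. Call $p\in P$ *remote* if $\mathrm{dist}(p,A)>\rho$.

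**Lemma 3.2** *The expected number of remote points is $O(k\sqrt n\log n)$. With probability at least $0.99$, we have $\rho\le2r_{opt}(P)$.*

*Proof:* There are at most $n^{k+1}$ possible tuples $(a_1,\dots,a_{k+1})$, and each determines its set of remote points. A tuple can be produced only if $P_0$ misses this set. If the set has more than $(k+2)\sqrt n\ln n$ points, this has probability at most $n^{-k-2}$. A union bound proves the first claim.

With probability at least $1-z\lceil\sqrt n\rceil/n\ge0.99$, the sample contains no outlier of a fixed optimal solution. Two of the $k+1$ chosen points then lie in the same optimal ball, so $\rho\le 2r_{opt}(P)$. ■

#### 3.2.2 Step 2: Finding a nearby anchor

This step is performed only if $d>t$. In that case, call $p$ a *stray* if $\mathrm{dist}(p,A)>5\rho$. If $d\le t$, we declare that there are no strays. Every stray is remote.

Comparing each point with all anchors would cost $O(ndk)$. We instead estimate inner products by sampling coordinates, as in [CHW12].

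**Lemma 3.3** *If $d>t$, then in $O(nd)$ expected time we can identify the strays, and find for every other point $p$ an anchor $a(p)$ with $\|p-a(p)\|\le5\rho$.*

*Proof:* For distinct anchors $a,a'$, put $v=a'-a$ and $\mu=\langle p-a,v\rangle/\|v\|^2$. Then $\mu\ge1/2$ exactly when $a'$ is at least as close to $p$ as $a$ is.

Draw an index $j$ with probability $v_j^2/\|v\|^2$, and let $Z=(p-a)_j/v_j$. We have
$$E[Z]=\mu,\qquad E[Z^2]\le\frac{\|p-a\|^2}{\|v\|^2},\qquad E[(Z-1)^2]\le\frac{\|p-a'\|^2}{\|v\|^2}.$$
Call the pair *relevant* to $p$ if $a$ or $a'$ is within $5\rho$ of $p$. As $\|v\|\ge\rho$, for a relevant pair the variance of $Z$ is at most 25. A median of means over $O(\log2k)$ indices then estimates $\mu$ within $1/8$, except with probability $k^{-3}$. We draw the indices once for each ordered pair, in $O(k^2d\log2k)$ time.

For each $p$, go through the anchors while keeping a current anchor $a$. Replace $a$ by the next anchor $a'$ if the estimate of $\mu$ is at least $5/8$. This takes $O(k\log2k)=O(t)=O(d)$ time. Then compute the distance from $p$ to the final anchor. If it exceeds $5\rho$, compare $p$ with all anchors, in $O(kd)$ time. The outcome is always correct, so it remains to bound the cost of these full comparisons.

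Suppose that $p$ has an anchor $a^*$ within distance $\rho$. With probability at least $1-1/k$, the estimates for all relevant pairs are accurate. Assume this. Once the current anchor is within $5\rho$ of $p$, a replacement requires $\mu\ge1/2$, so the distance never increases. If the current anchor is farther than $5\rho$ when $a^*$ is reached, then $\|v\|>4\rho$ and
$$\mu=1+\langle p-a^*,v\rangle/\|v\|^2>3/4,$$
so $a^*$ replaces it. Thus no full comparison is needed.

A point that is not remote therefore costs $O(d)$ in expectation. By Lemma 3.2, the remote points cost $O(k^2d\sqrt n\log n)=O(nd)$ in expectation. ■

#### 3.2.3 Step 3: Projecting by table lookup

This step combines unbiased rounding, used for distance sketches in [AK17], with the tabulation of block products [ADKF70, LZ09].

If $d\le t$, let $G$ be the identity and put $\tilde p=p$ for every $p$.

If $d>t$, let $G$ be as in (F3). Split the coordinates into $\lceil d/t\rceil$ blocks of size at most $t$, and let $G_1,G_2,\dots$ be the corresponding column blocks of $G$. For a point $p$ that is not a stray, let $x_1,x_2,\dots$ be the blocks of $x=p-a(p)$. Round each nonzero block $x_j$ with step $\|x_j\|/\sqrt t$. Call the resulting vector $\tilde x$, and put $\tilde p=a(p)+\tilde x$. All steps are at most $5\rho/\sqrt t$, and
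$$\|\tilde p-p\|^2\le\sum_j\|x_j\|^2\le25\rho^2 .$$

In both cases, let $\hat p$ be the rounding of $G\tilde p$ with step $\rho/\sqrt t$, so that $\|\hat p-G\tilde p\|\le\rho$. Let $e_p$ be the number
$$\|\tilde p-p\|^2+\|\hat p-G\tilde p\|^2\le26\rho^2,$$
rounded down to a multiple of $\delta\rho^2$. Points with the same pair $(\hat p,e_p)$ form a *bucket*. For $y\in\mathbb{R}^d$, define
$$\mathrm{est}(p,y)=\|\hat p-Gy\|^2-e_p .$$
This depends on $p$ only through its bucket.

**Lemma 3.4** *The buckets can be computed in $O(nd)$ expected time. Their expected number is $O(k\sqrt n\log n+nN^{-10})$.*

*Proof:* Suppose that $d>t$. The $j$-th block of $\tilde x$ equals $(\|x_j\|/\sqrt t)\,w_j$, where $w_j$ is an integer vector of norm at most $2\sqrt t$. Hence
$$G\tilde p=Ga(p)+\sum_j\frac{\|x_j\|}{\sqrt t}\,G_jw_j .$$
By (F2), there are $2^{O(t)}$ possible vectors $w_j$. For each $j$ we keep a dictionary of the products $G_jw$, computing each product when it is first needed. All these products, together with the $k$ vectors $Ga$, take $2^{O(t)}d+O(ktd)=O(nd)$ time. Each point then needs $\lceil d/t\rceil$ lookups and vector additions, at $O(t)$ expected time each. This is $O(d)$ per point.

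In both cases $\hat p$ has at most $d$ coordinates. After scaling, $(\hat p,e_p)$ is an integer vector, so (F4) forms the buckets in $O(nd)$ expected time.

If $p$ is not remote, then $\hat p$ is within $21\rho$ of $Ga$ for some anchor $a$, except with probability $e^{-t/2}\le N^{-10}$. For $d>t$ this follows from (F3) and $\|\tilde x\|\le10\rho$, and for $d\le t$ it always holds. By (F2), the points with this property occupy at most $k\,2^{O(t)}(1+26/\delta)=O(\sqrt n)$ buckets. Every other point adds at most one bucket. Lemma 3.2 completes the proof. ■

**Lemma 3.5** *Fix the outcome of Step 1, a point $p\in P$ that is not a stray, and $y\in\mathbb{R}^d$. With probability at least $1-N^{-10}$ over Steps 2 and 3,*
$$\bigl|\mathrm{est}(p,y)-\|p-y\|^2\bigr|\le\frac{\varepsilon}{20}\bigl(\|p-y\|^2+\rho^2\bigr).$$

*Proof:* We have
$$\begin{aligned}
\|\tilde p-y\|^2&=\|p-y\|^2+\|\tilde p-p\|^2+2\langle\tilde p-p,\,p-y\rangle,\\
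\|\hat p-Gy\|^2&=\|G(\tilde p-y)\|^2+\|\hat p-G\tilde p\|^2+2\langle\hat p-G\tilde p,\,G(\tilde p-y)\rangle .
\end{aligned}$$
Expose Step 2, the first rounding, the matrix $G$, and the second rounding, in this order. By (F1) and (F3), the three bounds
$$\begin{aligned}
|\langle\tilde p-p,\,p-y\rangle|&\le\delta\rho\|p-y\|,\\
\bigl|\,\|G(\tilde p-y)\|^2-\|\tilde p-y\|^2\bigr|&\le\delta\|\tilde p-y\|^2,\\
|\langle\hat p-G\tilde p,\,G(\tilde p-y)\rangle|&\le\delta\rho\|G(\tilde p-y)\|
\end{aligned}$$
all hold, except with probability $6e^{-2\delta^2t/25}\le6N^{-16}\le N^{-10}$.

Put $W=\|p-y\|^2+\rho^2$. Then $\|\tilde p-y\|^2\le(\|p-y\|+5\rho)^2\le26W$. The three bounds contribute errors of at most $\delta W$, $26\delta W$ and $2\sqrt{52}\,\delta W$. Rounding $e_p$ contributes at most $\delta W$. The total is less than $50\delta W=\varepsilon W/20$. ■

#### 3.2.4 Step 4: Answering a query

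Given a query $C$, rank the points of $P$ by decreasing distance from $C$, breaking ties by index. The algorithm uses this ranking only on the points it examines. It proceeds as follows.

(a) Draw a fresh uniformly random subset $X\subseteq P$ of size $\lceil\sqrt n\rceil$, and put $\Delta=\max\{\mathrm{rad}(X,C),\rho/4\}$.

(b) *Open* every bucket whose points satisfy $\min_{y\in C}\mathrm{est}(p,y)>(1+\varepsilon)\Delta^2$.

(c) Compute $\mathrm{dist}(p,C)$ for all strays and all points in open buckets. Let $Y$ consist of those with $\mathrm{dist}(p,C)>(1+\varepsilon)\Delta$.

(d) Return the first $z+1$ points of $X\cup Y$.

The *ideal answer* is obtained by replacing $Y$ in (d) by
$$Y^*=\{p\in P\mid\mathrm{dist}(p,C)>(1+\varepsilon)\Delta\}.$$
It does not involve the buckets.

**Lemma 3.6** *If $\rho\le2r_{opt}(P)$, then the ideal answer is correct.*

*Proof:* If $\mathrm{rad}(P,C)>(1+\varepsilon)\Delta$, then $Y^*$ contains the first $z+1$ points of $P$, and these are returned. Otherwise
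$$\Delta\ge\frac{\mathrm{rad}(P,C)}{1+\varepsilon}\ge\frac{\rho}{2(1+\varepsilon)}>\frac\rho4 .$$
So $\Delta=\mathrm{rad}(X,C)$, and $X$ already contains $z+1$ points at distance at least $\Delta$ from $C$. ■

*Proof of Theorem 3.1:* Consider the *ideal run*, in which the procedure receives the ideal answers. Its queries, thresholds and answers are determined by Step 1 and the samples $X$. They are independent of the randomness of Steps 2 and 3, so Lemma 3.5 applies to all their centers. We analyze (a)–(d) on the queries and samples of this run.

Consider one query, and recall that $\rho^2\le16\Delta^2$. Whenever the bound of Lemma 3.5 holds for $p$ and $y$,
$$\begin{aligned}
\|p-y\|>(1+\varepsilon)\Delta&\ \Longrightarrow\ \mathrm{est}(p,y)\ge\Bigl(\bigl(1-\tfrac{\varepsilon}{20}\bigr)(1+\varepsilon)^2-\tfrac{16\varepsilon}{20}\Bigr)\Delta^2>(1+\varepsilon)\Delta^2,\\
\|p-y\|\le\Delta&\ \Longrightarrow\ \mathrm{est}(p,y)\le\bigl(1+\tfrac{17\varepsilon}{20}\bigr)\Delta^2<(1+\varepsilon)\Delta^2 .
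\end{aligned}$$

*The answers.* We always have $Y\subseteq Y^*$. Hence (d) returns the ideal answer unless some point of that answer lies in $Y^*\setminus Y$. By the first implication, this has probability at most $(z+1)kN^{-10}$. Over all queries, the probability of a discrepancy is at most $N^{-7}<0.01$. If there is none, then by induction the real run is identical to the ideal run.

*The time.* A point farther than $\Delta$ from $C$ precedes the $(z+1)$-st point of $X$ in the ranking. As $X$ is independent of $C$, the expected number of such points is at most
$$(z+1)\frac{n+1}{|X|+1}\le(z+1)\sqrt n .$$
By the second implication, every other point lies in an open bucket with probability at most $N^{-10}$.

Projecting the centers takes $O(ktd)$ time. Examining a bucket or a point takes $O(kd)$ time. By Lemmas 3.2 and 3.4, the expected time for all queries is
$$O\Bigl(Nkd\bigl(t+(k+z)\sqrt n\log n+nN^{-10}\bigr)\Bigr)=O(nd).$$
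The preprocessing also takes $O(nd)$ expected time.

We abort if the total time exceeds 50 times the sum of these two bounds. There are three bad events: $\rho>2r_{opt}(P)$, a discrepancy, and excessive time on the ideal run. Their probabilities are at most $0.01$, $0.01$ and, by Markov's inequality, $0.02$. If none occurs, all answers are correct by Lemma 3.6. ■

## 4 $k$-center clustering, with and without outliers

We now combine the two previous sections. When $n$ is small and $d$ is huge, we first reduce the dimension, so that $d$ does not appear in the additive term.

For a finite set $X$, let $b(X)$ be the radius of its minimum enclosing ball. For a probability vector $\lambda$ on $X$, let
$$b(X,\lambda)=\max_{p\in X}\Bigl\|p-\sum_{q\in X}\lambda_qq\Bigr\| .$$
The center of the minimum enclosing ball lies in the convex hull of $X$, so $b(X)=\min_\lambda b(X,\lambda)$.

**Lemma 4.1** *Suppose that a map $\Phi$ preserves all squared distances in $X$ up to a factor $1\pm\varepsilon$. Then $|b(\Phi X,\lambda)^2-b(X,\lambda)^2|\le6\varepsilon\,b(X)^2$ for every $\lambda$. In particular, $b(\Phi X)^2=(1\pm6\varepsilon)b(X)^2$.*

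*Proof:* We have
$$\Bigl\|p-\sum_q\lambda_qq\Bigr\|^2=\sum_q\lambda_q\|p-q\|^2-\frac12\sum_{q,q'}\lambda_q\lambda_{q'}\|q-q'\|^2,$$
and $\Phi$ changes each squared distance on the right by at most $4\varepsilon\,b(X)^2$. ■

**Theorem 4.2** *Let $P$ be a set of $n$ points in $\mathbb{R}^d$, and let $k\ge1$, $z\ge0$ and $0<\varepsilon\le1/2$. In*
$$O(nd)+(2k(z+1))^{O(k/\varepsilon^3)}$$
*time, one can compute at most $k$ centers $C$ and a set $S\subseteq P$ of size $(2k(z+1))^{O(k/\varepsilon)}$ such that, with probability at least $9/10$,*
$$\mathrm{rad}(P,C)\le(1+\varepsilon)r_{opt}(S)\le(1+\varepsilon)r_{opt}(P).$$
*The running time is also at most $(2k(z+1))^{O(k/\varepsilon)}nd$.*

*Proof:* By rescaling $\varepsilon$, it suffices to obtain the factor $1+O(\varepsilon)$ for $\varepsilon\le1/12$. Let $N$ be as in Lemma 2.3. Then $N\ge(2k)^k$, $N>z$, and $N=(2k(z+1))^{O(k/\varepsilon)}$. We show that the running time is both $O(nd)+N^{O(1/\varepsilon^2)}$ and $O(Nknd)$.

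If $n\ge N^{c/\varepsilon^2}$, run the procedure of Lemma 2.3 and answer its queries by Theorem 3.1. This takes $O(nd)$ time.

Otherwise, put $m=\lceil10n^2/\varepsilon^2\rceil=N^{O(1/\varepsilon^2)}$. If $d\le m$, answer each query exactly by scanning $P$. This takes $O(Nknd)=N^{O(1/\varepsilon^2)}$ time.

If $d>m$, we use the map $\Phi:\mathbb{R}^d\to\mathbb{R}^m$ of [CCF02]. It adds each input coordinate, with a random sign, to a random output coordinate. Computing $\Phi P$ takes $O(nd)$ time. For each $x$, the variable $\|\Phi x\|^2$ has mean $\|x\|^2$ and variance at most $2\|x\|^4/m$. By Chebyshev's inequality, with probability at least $9/10$ all squared distances in $P$ are preserved up to $1\pm\varepsilon$.

Run Lemma 2.3 on $\Phi P$ with exact answers. This gives a set $S\subseteq P$, and a partition of all but at most $z$ points of $P$ into at most $k$ parts $X$ with
$$b(\Phi X)\le(1+\varepsilon)^2r_{opt}(\Phi S)\le(1+O(\varepsilon))\,r_{opt}(S).$$
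The last inequality is Lemma 4.1, applied to the optimal clusters of $S$.

For each part with more than one point, run Lemma 2.3 on $\Phi X$ with one center and no outliers. This gives $\lambda$ with $b(\Phi X,\lambda)\le(1+\varepsilon)^2b(\Phi X)$. Output $\sum_q\lambda_qq$ as the center of $X$. A singleton is its own center. By Lemma 4.1, $b(X,\lambda)\le(1+O(\varepsilon))r_{opt}(S)$. The work in $\mathbb{R}^m$ takes $O(Nknm)$ time. Since the parts are disjoint, forming the centers in $\mathbb{R}^d$ takes $O(nd)$ time. ■

Setting $z=0$ gives our main result.

**Theorem 4.3** *A $(1+\varepsilon)$-approximate $k$-center clustering of $n$ points in $\mathbb{R}^d$ can be computed, with probability at least $9/10$, in $O(nd)+(2k)^{O(k/\varepsilon^3)}$ time. The hidden constants are independent of $n$, $d$, $k$ and $\varepsilon$.*

For $k=1$ and $z=0$ we have $N=O(1/\varepsilon)$, and the proof of Theorem 4.2 gives a smaller additive term.

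**Corollary 4.4** *A $(1+\varepsilon)$-approximate 1-center of $P$, and a core-set $S\subseteq P$ of size $O(1/\varepsilon)$ with $b(P)\le(1+\varepsilon)b(S)$, can be computed with probability at least $9/10$ in $O(nd)+(1/\varepsilon)^{O(1/\varepsilon^2)}$ time.*

## 5 A lower bound for 3-center clustering

For fixed $k$, the bound of [BC03] is $2^{O(1/\varepsilon)}nd$. Here we give evidence that this product cannot simply be replaced by a sum. This section concerns randomized word-RAM algorithms, on inputs with $O(\log n)$-bit coordinates.

**Definition 5.1** An instance of *Hitting Set* consists of two families $\mathcal A,\mathcal B$, each of $n$ subsets of a universe of size $D=c'\log n$. The question is whether some $a\in\mathcal A$ intersects every $b\in\mathcal B$. The *Hitting Set Conjecture* [AVW16] states that there is no $\xi>0$ such that, for every constant $c'$, this can be decided in $O(n^{2-\xi})$ time.

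We first create a gap. The construction uses the protocol of [AW09] in the manner of [ARW17, Rub18]; see [AR24] for related refinements. In the following lemma $c'$ is fixed.

**Lemma 5.2** *In $n^{1+o(1)}$ time one can compute a unit vector $U_a$ for each $a\in\mathcal A$, and a set $\mathcal V$ of $n^{1+o(1)}$ unit vectors, in dimension $\log^{O(1)}n$, with the following properties for some $\gamma=\Theta(\log^{-0.09}n)$.*

*(i) If $a$ intersects every set of $\mathcal B$, then $\langle U_a,V\rangle\ge\gamma$ for all $V\in\mathcal V$.*

*(ii) Otherwise, $\langle U_a,V\rangle=0$ for some $V\in\mathcal V$.*

*Proof:* Let $h=\lceil D^{1/100}\rceil$, and embed the universe in $[h]\times[h]^{99}$. Choose a prime $s$ with $400h\le s\le800h$. For a set $a$ and $i\in[h]$, extend the $i$-th row of its indicator to a polynomial $a_i$ on $\mathbb{F}_s^{99}$, of degree less than $h$ in each variable. Regard its values as integers in $\{0,\dots,s-1\}$, and define over the integers
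$$\pi_{ab}(x)=\sum_{i=1}^ha_i(x)b_i(x).$$

Call $\pi:\mathbb{F}_s^{99}\to\{0,\dots,hs^2\}$ *admissible* if, modulo $s$, it is a polynomial of total degree at most $s/2$ that vanishes on $[h]^{99}$. There are $2^{O(h^{99}\log h)}=n^{o(1)}$ functions to consider, so the admissible ones can be listed in $n^{o(1)}$ time.

If $a\cap b=\emptyset$, then $\pi_{ab}$ is admissible. If $a\cap b\ne\emptyset$, then $\pi_{ab}$ takes a value in $\{1,\dots,h\}$ somewhere on $[h]^{99}$. By the Schwartz–Zippel lemma, it then differs from every admissible $\pi$ on at least half of the points. Hence the average over $x$ of $(\pi_{ab}(x)-\pi(x))^2$ is zero for some admissible $\pi$ in the first case, and at least $1/2$ for all admissible $\pi$ in the second.

This average is the inner product of
$$s^{-99/2}\bigoplus_x\bigl(a_1(x),\dots,a_h(x),1\bigr)^{\otimes2}\quad\text{and}\quad s^{-99/2}\bigoplus_x\bigl(b_1(x),\dots,b_h(x),-\pi(x)\bigr)^{\otimes2}.$$
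These vectors have norms at most $H_1=hs^2+1$ and $H_2=hs^2+h^2s^4$, respectively. Divide them by these bounds, and pad them to unit length using a different extra coordinate for each of the two kinds. The first kind gives the vectors $U_a$. The second kind, over all $b$ and all admissible $\pi$, gives $\mathcal V$. Take $\gamma=1/(2H_1H_2)=\Theta(h^{-9})$. ■

Next we use two balls to select a sign vector, as in Megiddo's hardness proof [Meg90]. The sign vector fixes the position of a third ball, which is then tested against all of $\mathcal V$.

**Lemma 5.3** *Let $m=\Theta(\log n)$, let $n$ be large, and let $\mathcal A'\subseteq\mathcal A$ have at most $e^{m/8}$ members. Put*
$$\beta=\frac3{\sqrt{5m-6}},\qquad r=\sqrt{9+\beta^2},\qquad r'=\sqrt{r^2+\beta^2/10^4}.$$
*In $(2^m+n)n^{o(1)}$ time one can construct a point set in dimension $\log^{O(1)}n$ with the following property. If some $a\in\mathcal A'$ intersects every set of $\mathcal B$, then three balls of radius $r$ cover it. Otherwise, no three balls of radius $r'$ cover it.*

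*Proof:* We work in the orthogonal sum of $\mathbb{R}^m$, with basis $\mathbf e_1,\dots,\mathbf e_m$, the space of Lemma 5.2, and three further unit vectors $\mathbf i,\mathbf j,\mathbf k$.

A *sign vector* is an element of $\{\pm1/\sqrt m\}^m$. A random sign vector has inner product above $1/2$ with a fixed one with probability at most $e^{-m/8}$. So we can greedily choose sign vectors $q_a$, for $a\in\mathcal A'$, with pairwise inner products at most $1/2$.

Put $\eta=1/10$, $\sigma=\frac53\beta\sqrt m$ and $o=2\mathbf i+5\mathbf j$. Note that $\sigma^2=5+\frac{10}3\beta^2$. Define positive numbers $\lambda,\varphi,\psi,\kappa,\mu$ by
$$\lambda^2+1.8\lambda\beta=9,\qquad\varphi^2+\psi^2=8-1.2\beta,\qquad(5-\varphi)^2+\psi^2+1=(r+\eta)^2,$$
$$\kappa=\frac{\eta\psi}{r+\eta},\qquad\mu^2+\eta^2-2\mu\kappa\gamma=r^2 .$$
As $n$ grows, they tend to positive limits: $\lambda\to3$, $\varphi\to2.439$, $\psi\to1.43\ldots$, $\kappa\to0.046\ldots$ and $\mu\to\sqrt{8.99}$. The point set consists of

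1. the points $\pm5\mathbf i$ and $\pm\sigma\mathbf e_1,\dots,\pm\sigma\mathbf e_m$;
2. the two points $o\pm\sqrt{r^2-\eta^2}\,\mathbf k$;
3. the point $2\mathbf i-\lambda u$, for every sign vector $u$ with $\langle u,q_a\rangle\le0.9$ for all $a\in\mathcal A'$;
4. the point $p_a=2\mathbf i+\varphi\mathbf j-q_a+\psi U_a$, for every $a\in\mathcal A'$;
5. the point $o+\mu V$, for every $V\in\mathcal V$.

We have $\|p_a-o\|=r+\eta$. Put $w_a=(p_a-o)/(r+\eta)$ and $o_a=o+\eta w_a$. For a sign vector $v$, put $c_v=2\mathbf i+\beta v$. The point $c_v$ is at distance exactly $r$ from $5\mathbf i$ and from the $m$ points $\sigma\,\mathrm{sign}(v_j)\mathbf e_j$. Direct expansion also gives
$$\|2\mathbf i-\lambda u-c_v\|^2=r^2+2\lambda\beta\,(\langle u,v\rangle-0.9),\tag{1}$$
$$\|p_a-c_v\|^2=r^2+2\beta\,(\langle q_a,v\rangle-0.6),\tag{2}$$
$$\|o+\mu V-o_a\|^2=r^2+2\mu\kappa\,(\gamma-\langle U_a,V\rangle).\tag{3}$$

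Suppose that $a\in\mathcal A'$ intersects every set of $\mathcal B$. Take the balls of radius $r$ around $c_{q_a}$, $-c_{q_a}$ and $o_a$. The first two cover the points of type 1. By (1) and (2), the first also covers type 3, and all of type 4 except $p_a$. The third covers $p_a$ and type 2, and by (3) it covers type 5.

Conversely, suppose that three balls of radius $r'$ cover all the points. The points $5\mathbf i$ and $-5\mathbf i$ are more than $2r'$ from each other and from both points of type 2. So the balls can be named $B_+\ni5\mathbf i$, $B_-\ni-5\mathbf i$ and $B_0$, where $B_0$ contains both points of type 2. The center $c_0$ of $B_0$ therefore satisfies
$$\|c_0-o\|^2\le r'^2-(r^2-\eta^2)\le\eta^2+\beta^2.\tag{4}$$
Thus $B_0$ contains no point of type 1 or 3, since these are at distance at least 5 from $o$.

Give $5\mathbf i$, $\sigma\mathbf e_j$ and $-\sigma\mathbf e_j$ the weights $\frac25$, $\frac3{10}$ and $\frac3{10}$. Their variance is $9+2\beta^2>r'^2$, so $B_+$ cannot contain both of $\pm\sigma\mathbf e_j$. By symmetry, neither can $B_-$. Hence, for some sign vector $v$, the ball $B_+$ contains all the points $\sigma\,\mathrm{sign}(v_j)\mathbf e_j$, and $B_-$ contains their negatives.

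Give these $m$ points weight $\frac3{5m}$ each, and give $5\mathbf i$ weight $\frac25$. The mean is $c_v$ and the variance is $r^2$. So the center of $B_+$ is within $\sqrt{r'^2-r^2}=\beta/100$ of $c_v$. Likewise, the center of $B_-$ is within $\beta/100$ of $-c_v$. In particular, $B_-$ contains no point of types 3–5, whose $\mathbf i$-coordinate is 2. Also, $B_+$ contains no point of type 5, whose $\mathbf j$-coordinate is 5.

A point at squared distance at least $r^2+\beta/2$ from $c_v$ is, for large $n$, farther than $r'+\beta/100$ from $c_v$. It therefore lies outside $B_+$. By (1), the point $2\mathbf i-\lambda v$ lies in none of the three balls, so it is not an input point. Hence $\langle v,q_a\rangle>0.9$ for some $a\in\mathcal A'$. By (2), $p_a\notin B_+$, and so $p_a\in B_0$. This gives
$$\langle c_0-o,w_a\rangle\ge r+\eta-r'\ge\eta-\beta^2 .$$
Together with (4), we obtain $\|c_0-o_a\|^2\le(1+2\eta)\beta^2$.

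All points of type 5 lie in $B_0$, so their squared distances from $o_a$ are at most $r^2+O(\beta)$. Since $\beta=o(\gamma)$, equation (3) shows that $\langle U_a,V\rangle>0$ for all $V\in\mathcal V$. By Lemma 5.2, $a$ intersects every set of $\mathcal B$. ■

**Theorem 5.4** *Unless the Hitting Set Conjecture fails, no algorithm computes a $(1+\varepsilon)$-approximate 3-center clustering in*
$$\bigl(2^{o(1/\varepsilon)}\,n^{1+o(1)}+2^{O(1/\varepsilon)}\bigr)\,d^{O(1)}$$
*time.*

*Proof:* In Lemma 5.3, define $\varepsilon$ by $r'=(1+3\varepsilon)r$. Then $1/\varepsilon=\Theta(m)$, with absolute constants. The radius of a $(1+\varepsilon)$-approximate clustering distinguishes the two cases of the lemma, even after the coordinates are rounded to $O(\log n)$ bits.

Suppose that such an algorithm exists. Take $m=\lfloor\alpha\ln n\rfloor$, with $\alpha>0$ so small that $2^m$ and the term $2^{O(1/\varepsilon)}$ are both at most $n$. This $\alpha$ does not depend on $c'$. Split $\mathcal A$ into $O(n^{1-\alpha/8})$ groups of at most $e^{m/8}$ sets. Each group is decided in $n^{1+o(1)}$ time, including $O(\log n)$ repetitions to reduce the error probability. This solves Hitting Set in $n^{2-\alpha/8+o(1)}$ time for every $c'$. ■

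## 6 Conclusions

For large point sets, a $(1+\varepsilon)$-approximate $k$-center clustering can be computed in time proportional to the input size, in any dimension, with a constant independent of $k$ and $\varepsilon$. Theorem 3.1 is not tied to the search tree of Section 2, and it may be useful for other algorithms that repeatedly look for a far point.

Two questions remain. For fixed $k\ge3$, the exponent of the additive term is $O(1/\varepsilon^3)$, and conditionally it is not $O(1/\varepsilon)$. We do not know its true order. We also do not know whether a deterministic algorithm can achieve the bound of Theorem 4.3.

## References

[ABB+23] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In *Proc. FOCS*, 2023.

[ADKF70] V. Arlazarov, E. Dinic, M. Kronrod, and I. Faradžev. On economical construction of the transitive closure of a directed graph. *Soviet Math. Dokl.*, 11, 1970.

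[AK17] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In *Proc. FOCS*, 2017.

[ALY16] Z. Allen-Zhu, Z. Liao, and Y. Yuan. Optimization algorithms for faster computational geometry. In *Proc. ICALP*, 2016.

[AP02] P. K. Agarwal and C. M. Procopiuc. Exact and approximation algorithms for clustering. *Algorithmica*, 33, 2002.

[AR24] E. Abboud and N. Ron-Zewi. Finer-grained reductions in fine-grained hardness of approximation. In *Proc. ICALP*, 2024.

[ARW17] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *Proc. FOCS*, 2017.

[AVW16] A. Abboud, V. Vassilevska Williams, and J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. In *Proc. SODA*, 2016.

[AW09] S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory*, 1, 2009.

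[BBC+26] L. Blank, K. Bringmann, P. Chalermsook, Karthik C. S., B. Kolbe, H. Le, and G. van Wordragen. Fine-grained complexity of continuous Euclidean $k$-center. arXiv:2603.28265, 2026.

[BC03] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *Proc. SODA*, 2003.

[BHI02] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *Proc. STOC*, 2002.

[CCF02] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *Proc. ICALP*, 2002.

[CHW12] K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 59, 2012.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.

[Cla10] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Trans. Algorithms*, 6, 2010.

[Din20] H. Ding. A sub-linear time framework for geometric optimization with outliers in high dimensions. In *Proc. ESA*, 2020.

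[FL11] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *Proc. STOC*, 2011.

[FMS07] D. Feldman, M. Monemizadeh, and C. Sohler. A PTAS for $k$-means clustering based on weak coresets. In *Proc. SoCG*, 2007.

[Gon85] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38, 1985.

[Har04] S. Har-Peled. Clustering motion. *Discrete Comput. Geom.*, 31, 2004.

[IM98] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *Proc. STOC*, 1998.

[JKS24] S. H.-C. Jiang, R. Krauthgamer, and S. Sapir. Moderate dimension reduction for $k$-center clustering. In *Proc. SoCG*, 2024.

[KMY03] P. Kumar, J. S. B. Mitchell, and E. A. Yıldırım. Approximate minimum enclosing balls in high dimensions using core-sets. *ACM J. Exp. Algorithmics*, 8, 2003.

[KOR00] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 30, 2000.

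[LZ09] E. Liberty and S. W. Zucker. The Mailman algorithm: A note on matrix–vector multiplication. *Inform. Process. Lett.*, 109, 2009.

[Meg90] N. Megiddo. On the complexity of some geometric problems in unbounded dimension. *J. Symbolic Comput.*, 10, 1990.

[Rub18] A. Rubinstein. Hardness of approximate nearest neighbor search. In *Proc. STOC*, 2018.
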